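# The Exact Price of Learning without Excitation in Offline and Online Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction theory of Li and Guo rests on a generalization bound of order $\log T/T$ for nonlinear least squares that needs neither excitation nor identifiability. We determine, including the leading constant, how far this bound can be improved. Consider time series models with noise variance $\sigma^2$ and smoothness of order $k$ in an $n$-dimensional parameter. The worst-case error of least squares is asymptotic to $4\sigma^2(n/k)\log T/T$. The best parameter estimator has half of this error, and the best unrestricted estimator has a quarter of it. For analytic models the logarithm shrinks but does not disappear: the three errors are $8$, $4$ and $2$ times $\sigma^2n\log\log T/T$. We also identify the number of source trajectories at which an offline-trained model overtakes purely online prediction.

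## 1. Introduction

### 1.1. Background

Li and Guo [10] analyze a predictor that first fits a nonlinear model to historical trajectories and then adapts a linear layer online. The offline phase enters their theory through a Generalization Lemma [10, Lemma 3.1], which assumes only Lipschitz dependence on the parameter. For uniformly weakly dependent data it gives the rate $O(\log T/T)$; see also [10, Corollaries 3.6 and 3.7].

The closest earlier result is due to Stamouli, Ziemann and Pappas [13], building on [19]. They obtain $O(\sigma^2n/T)$ for models with a Lipschitz Hessian, but assume a positive definite information matrix and quadratic identifiability. They ask whether identifiability can be relaxed. Li and Guo drop both assumptions and incur a logarithm. These results leave open whether that logarithm comes from the analysis, from least squares, or from the problem itself, and whether smoothness removes it.

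General theories express risk through entropy or chaining functionals, up to constants (e.g., [16, 20]). They do not say how large these quantities can be for a smooth but unidentifiable parametrization. Particular cases point in different directions. Likelihood ratios of unidentifiable neural networks can grow logarithmically [8], whereas a fixed compact analytic model has Bayes generalization error $O(1/T)$ at a fixed data distribution [15]. We are not aware of earlier matching bounds for the classes studied here.

### 1.2. Contributions

Let $S$ be the total number of offline observations. The table gives the leading term of $S/\sigma^2$ times the worst-case generalization error. Every entry is both an upper and a lower bound.

| Regularity in the parameter | Best estimator | Best parameter estimator | Least squares |
|---|---|---|---|
| Order $k$ (Lipschitz: $k=1$) | $\frac nk\log S$ | $\frac{2n}k\log S$ | $\frac{4n}k\log S$ |
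| Gevrey order $s$ (analytic: $s=1$) | $2ns\log\log S$ | $4ns\log\log S$ | $8ns\log\log S$ |

**(i) A sharp Generalization Lemma.** The least-squares upper bounds allow time-varying models, dependent regressors, martingale noise, distribution shift and inexact optimization.

**(ii) Lower bounds and optimal estimators.** Explicit trigonometric models give all the lower bounds. For finite smoothness, one fixed model already forces the logarithm at every large sample size. We construct estimators attaining the first two columns.

**(iii) Comparison with purely online prediction.** Smoothness does not change the leading term of the optimal online error. At smoothness $k$, the worst-case error of least squares trained on $N$ trajectories is asymptotically $4/(kN)$ times that error.

Several ideas are borrowed. The lower bounds use the threshold effect in frequency estimation [11] and the classical strong converse for orthogonal signals. The ratio $n/k$ arises through polynomial approximation, as in Yomdin's work on volume growth [17]. Covering bounds for polynomial images appear in [18]. We need one with no dependence on the ambient dimension, and obtain it from Dudley's extraction argument [7] and Warren's theorem [14]. Our estimators combine exponential weights and PAC-Bayesian arguments [4, 16] with a criterion of $Q$-aggregation type [6].

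Section 2 sets up the problem, Section 3 states the results, and Section 4 proves the theorems. Section 5 concludes. The appendices prove the Generalization Lemma and the fixed-model corollary.

## 2. Problem Formulation

### 2.1. Notation

The parameter set is $\mathcal M=[0,1]^n$. We write $|\cdot|$ for the Euclidean norm and $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence. Positive constants $c,C$ may depend on the fixed quantities in the assumptions and on tolerances fixed in a proof. They do not depend on $T$, the model or the true parameter.

As in [10, 19], the dependency matrix $\Gamma(P)$ of a process $\{x_t\}$ with law $P$ is upper triangular with unit diagonal, and
$$\Gamma_{ij}^2=2\sup\big\{|P(B\mid A)-P(B)|:\ A\in\sigma(x_t,t\le i),\ P(A)>0,\ B\in\sigma(x_t,t\ge j)\big\},\qquad i<j.$$

### 2.2. Offline-learning phase

We observe $N$ independent, identically distributed trajectories of the scalar-output system
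$$y_{t+1}=f_t(\alpha^*,x_t)+v_{t+1},\qquad t=0,\dots,T-1,$$
where $f_t$ is known and measurable and $\alpha^*\in\mathcal M$ is unknown. The known environmental parameter of [10] is absorbed into the index $t$. Put $S=NT$ and $f_\alpha=(f_t(\alpha,\cdot))_t$.

Let $P_T$ be the law of one training regressor sequence. For an independent new sequence $\{x_t'\}$ with law $P_T'$, the generalization error of an estimator $\hat f$ is
$$\mathcal E(\hat f)=\frac1T\sum_{t=0}^{T-1}\mathbb E\big(\hat f_t(x_t')-f_t(\alpha^*,x_t')\big)^2 .$$

**Assumption 2.1.** The operator norms satisfy $\|\Gamma(P_T)\|^2\le b$ and $\|\Gamma(P_T')\|^2\le b$.

**Assumption 2.2.** For all real $\gamma$, $\mathbb E[e^{\gamma v_{t+1}}\mid x_0,\dots,x_t,v_1,\dots,v_t]\le e^{\gamma^2\sigma^2/2}$.

**Assumption 2.3.** All the functions $f_t(\cdot,x)$ belong to a class $\mathfrak F$ of one of the following two kinds, where $L>0$ is fixed.

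- $\mathcal H^k$, for an integer $k\ge1$: all partial derivatives of orders $0,\dots,k-1$ are bounded by $L$ and are $L$-Lipschitz.
- $\mathcal G^s$, for a real $s\ge1$: all partial derivatives of each order $j\ge0$ are bounded by $L^{j+1}(j!)^s$.

**Assumption 2.4.** The average squared residual of $\hat\alpha\in\mathcal M$ over the $S$ observations exceeds its minimum over $\mathcal M$ by at most $\varepsilon^*$.

*Remark 2.5.* With $\mathfrak F=\mathcal H^1$ these are the assumptions of [10, Lemma 3.1] in the case $b_2=b_2'=0$, which is the case used in its three applications to dynamical systems. The bound on $|f_t|$ costs nothing there, since $f_t(0,x_t)$ can be subtracted from the output. The smoothness assumption of [13] corresponds to $\mathcal H^3$.

All our offline results are expressed through
$$\Lambda_S=\frac n{2k}\log S\quad\text{for }\mathcal H^k,\qquad\qquad \Lambda_S=ns\log\log S\quad\text{for }\mathcal G^s.$$

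### 2.3. Time series models and worst-case errors

Exact constants will be obtained for the systems
$$y_{t+1}=f(\alpha^*,x_t)+v_{t+1},\qquad x_t=(y_t,\dots,y_{t-p+1},u_t),\tag{2.1}$$
where $p\ge1$ and $f(\cdot,x)\in\mathfrak F$ for every $x$. The inputs $u_t$ are standard normal, the noises $v_t$ are centered normal with variance $\sigma^2>0$, and all are independent.

Given $x_t$ and the inputs, the density of $(y_{t+1},\dots,y_{t+p})$ is at least $\prod_i\min_{|\mu|\le L}\varphi_\sigma(y_{t+i}-\mu)$, where $\varphi_\sigma$ is the noise density. Thus $\{x_t\}$ satisfies Doeblin's condition. It has a unique stationary law and is geometrically $\phi$-mixing, with constants depending only on $L,\sigma,p$. We take the training and new trajectories to be stationary, so Assumptions 2.1–2.3 hold with $P_T'=P_T$.

Define
$$R^{\rm all}=\sup_f\inf_{\hat f}\sup_{\alpha^*}\mathcal E(\hat f),\qquad R^{\rm par}=\sup_f\inf_{\hat\alpha}\sup_{\alpha^*}\mathcal E(f_{\hat\alpha}),\qquad R^{\rm LS}=\sup_f\sup_{\alpha^*}\mathcal E(f_{\hat\alpha_{\rm LS}}).$$
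Estimators know $f$ and $\sigma$ and may be randomized. In $R^{\rm par}$ they must return a point of $\mathcal M$, as the two-stage scheme of [10] requires. In $R^{\rm LS}$, $\hat\alpha_{\rm LS}$ is any measurable exact least-squares estimate.

A purely online predictor has no offline data and computes $\hat y_{t+1}$ from $x_0,\dots,x_t$. Its optimal worst-case excess error is
$$R^{\rm on}=\sup_f\inf_{\hat y}\sup_{\alpha^*}\Big\{\frac1T\sum_{t=0}^{T-1}\mathbb E(y_{t+1}-\hat y_{t+1})^2-\sigma^2\Big\}.$$

## 3. Main Results

### 3.1. Sharp Generalization Lemma

**Lemma 3.1.** Under Assumptions 2.1–2.4, for every $\eta>0$ there is a constant $C=C(\eta,n,\mathfrak F,b,\sigma)$ such that, whenever $S\ge3$,
$$\mathcal E(f_{\hat\alpha})\le(8+\eta)\frac{\sigma^2\Lambda_S}{S}+C\Big(\frac1S+\frac{D(P_T\|P_T')}{T}+\varepsilon^*\Big).$$

The proof is in Appendix A.

*Remark 3.2.* Networks with tanh or sigmoid activations, bounded weights and bounded inputs belong to $\mathcal G^1$ for some $L$. For them, Lemma 3.1 replaces the term $\log S/S$ of [10] by $\log\log S/S$, with no excitation condition.

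### 3.2. Theorems on the limits of prediction

**Theorem 3.3.** For the systems (2.1), with $N$ fixed and $T\to\infty$,
$$R^{\rm all}\sim\frac{2\sigma^2\Lambda_S}{S},\qquad R^{\rm par}\sim\frac{4\sigma^2\Lambda_S}{S},\qquad R^{\rm LS}\sim\frac{8\sigma^2\Lambda_S}{S}.$$

The worst model in Theorem 3.3 may depend on $T$. For finite smoothness, the logarithm persists when the model is held fixed.

**Corollary 3.4.** For $\mathfrak F=\mathcal H^k$ there is a single model of the form (2.1) such that, with $N$ fixed and $T\to\infty$:

(i) $\inf_{\hat f}\sup_{\alpha^*}\mathcal E(\hat f)\sim\sigma^2(n/k)\log S/S$;

(ii) at the fixed parameter $\alpha^*=0$, $\mathcal E(f_{\hat\alpha_{\rm LS}})\ge c\log S/S$ for all large $T$.

**Theorem 3.5.** For each of the classes $\mathcal H^k$ and $\mathcal G^s$, $R^{\rm on}\sim\sigma^2n\log T/T$. Consequently, for $\mathcal H^k$ and fixed $N$,
$$\frac{R^{\rm all}}{R^{\rm on}}\to\frac1{kN},\qquad\frac{R^{\rm par}}{R^{\rm on}}\to\frac2{kN},\qquad\frac{R^{\rm LS}}{R^{\rm on}}\to\frac4{kN}.$$
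For $\mathcal G^s$ all three ratios tend to zero.

The online rate $n\log T/T$ is classical [5]. We include a proof because the comparison needs its exact constant in the present setting.

### 3.3. Further discussions

**(i) Where do the constants come from?** At the statistical resolution $S^{-1/2}$, a model can contain about $e^{\Lambda_S}$ orthogonal functions close to one another. They cannot be told apart while their total energy over the sample is below $2\sigma^2\Lambda_S$. An unrestricted estimator can return their average. A parameter estimator may be forced to choose a wrong one, which doubles the squared error. Least squares can also prefer a spurious function to the truth until that function has twice the critical amplitude, which multiplies the error by four.

**(ii) When does the offline phase help?** Suppose there is no shift and no drift, so that the offline model is used without adaptation. Under the Lipschitz assumption of [10] and with $N\le3$, there are systems on which the least-squares model predicts worse than an online predictor given no historical data. The two worst-case errors break even at $N=4$. For analytic models, one trajectory already gains a factor of order $\log T/\log\log T$.

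## 4. Proofs of the main theorems

Place the $N$ trajectories end to end to form one sample of length $S$. Its dependency matrix is block diagonal, so Assumptions 2.1 and 2.2 still hold. For an interval $I$ of indices and a deterministic $g=(g_t)$, set
$$[g]_I^2=\sum_{t\in I}g_t(x_t)^2,\qquad \|g\|_I^2=\mathbb E[g]_I^2,\qquad \langle v,g\rangle_I=\sum_{t\in I}v_{t+1}g_t(x_t).$$
We omit $I$ when it is the whole sample, and write $(g,g')$ for the inner product of $\|\cdot\|$. For random $g$, these deterministic norms are evaluated at the realized function. Put $h_\alpha=f_\alpha-f_{\alpha^*}$. When $P_T'=P_T$, we have $S\mathcal E(\hat f)=\mathbb E\|\hat f-f_{\alpha^*}\|^2$.

We use two published results.

*Samson's inequality* [12, Theorem 2]. If $0\le g_t\le a$ and $G=\sum_tg_t(x_t)$, then under Assumption 2.1, for $z>0$,
$$P(|G-\mathbb EG|\ge z)\le2\exp\Big(-\frac{z^2}{2ab(\mathbb EG+z)}\Big).$$
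Time-varying functions are covered by including $t$ in the state.

*Warren's theorem* [14]. If $q\ge n$, then $q$ real polynomials of degree at most $d$ in $n$ variables realize at most $(4edq/n)^n$ sign vectors in $\{-1,1\}^q$.

We also use standard Gaussian inequalities and the variational formula $\log\mathbb E_we^U=\max_q\{\mathbb E_qU-D(q\|w)\}$; see [1, 3].

**Lemma 4.1.** Let $\|g\|_\infty\le a$, $G=\sum_{t\in I}g_t(x_t)$ and $0<\theta\le1$. Then:

(a) $\mathbb E\exp\{\gamma(|G-\mathbb EG|-\theta\sum_{t\in I}\mathbb E|g_t(x_t)|)\}\le5$ for $0\le\gamma\le\theta/(16ab)$;

(b) $\mathbb E\exp\{\gamma\langle v,g\rangle_I-\gamma^2\sigma^2[g]_I^2/2\}\le1$ for all $\gamma$;

(c) $\mathbb E\exp\{\gamma\langle v,g\rangle_I\}\le3\exp\{2\gamma^2\sigma^2\|g\|_I^2\}$ for $|\gamma|\le1/(a\sigma\sqrt{32b})$.

*Proof.* For $g\ge0$, take $z=\theta\mathbb EG+u$ in Samson's inequality. Since $\mathbb EG+z\le2z/\theta$, the probability is at most $2e^{-\theta u/(4ab)}$. Splitting a general $g$ into positive and negative parts shows that the quantity multiplying $\gamma$ in (a) exceeds $u$ with probability at most $4e^{-\theta u/(8ab)}$. Integration gives (a).

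Part (b) follows by iterating Assumption 2.2. By (b) and the Cauchy–Schwarz inequality, the left side of (c) is at most $(\mathbb E\exp\{2\gamma^2\sigma^2[g]_I^2\})^{1/2}$. Apply (a) to $g^2$ with $\theta=1$. ∎

The next lemma compares empirical and population errors without a logarithmic remainder.

**Lemma 4.2.** For each $\theta\in(0,1)$ and interval $I$ there is a random variable $W\ge0$ with $\mathbb EW\le C$ such that
$$\big|[g]_I^2-\|g\|_I^2\big|\le\theta\|g\|_I^2+W\qquad\text{for all }g=f_\alpha-f_{\alpha'}.$$

*Proof.* Fix a small $\kappa>0$, and let $N_g(a)=\#\{t\in I:|g_t(x_t)|>a\}$. For $0<a\le2L$, a grid in $\mathcal M^2$ supplies at most $(C/a)^{2n}$ functions $g'$ such that each $g$ is within $\kappa a$ of one of them in supremum norm. Set
$$W_a=\max_{g'}\big(|N_{g'}(a)-\mathbb EN_{g'}(a)|-\kappa\,\mathbb EN_{g'}(a)\big)_+ .$$
Lemma 4.1(a), applied to indicators, gives $\mathbb EW_a\le C\log(C/a)$.

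If $g'$ approximates $g$, then $N_g((1+\kappa)a)\le N_{g'}(a)\le N_g((1-\kappa)a)$. Hence
$$N_g((1+\kappa)a)\le(1+\kappa)\,\mathbb EN_g((1-\kappa)a)+W_a,$$
$$N_g((1-\kappa)a)\ge(1-\kappa)\,\mathbb EN_g((1+\kappa)a)-W_a .$$
For $a>2L$ both inequalities hold with $W_a=0$. Multiply by $2a$ and integrate, using $\int_0^\infty2aN_g(za)\,da=[g]_I^2/z^2$. Since $\int_0^{2L}a\log(C/a)\,da<\infty$, the lemma follows for small $\kappa$. ∎

**Lemma 4.3.** There are numbers $H=H_S=(1+o(1))\Lambda_S$, depending only on $S$, $n$ and $\mathfrak F$, with the following property for large $S$. Let $\|\cdot\|_*\le\sqrt S\|\cdot\|_\infty$ be a Hilbert seminorm, and let $(\log S)^{-2}\le\rho\le r$. Then every $\rho$-separated subset of $\{f_\alpha:\|f_\alpha-f_{\alpha_0}\|_*\le r\}$ has at most $e^H(r/\rho)^{2n}$ elements.

*Proof.* Let $\epsilon=1/(4\sqrt S\log^2S)$. Divide $\mathcal M$ into $M$ cubes on each of which $f_\alpha$ is uniformly within $\epsilon$ of a Taylor polynomial $p_\alpha$ of degree at most $d$ in $\alpha$.

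For $\mathcal H^k$, take $d=k$ and $M\asymp\epsilon^{-n/k}$. For $\mathcal G^s$, take $d=\lceil\log(L/\epsilon)\rceil$ and side length $\ell\le1/(enLd^{s-1})$. The remainder of order $d$ is then at most
$$L^{d+1}(d!)^{s-1}(n\ell)^d\le Le^{-d}\le\epsilon,$$
and $M\asymp d^{n(s-1)}$ cubes suffice. In both cases $\log(Md^n)=(1+o(1))\Lambda_S$.

Suppose one cube contains $m\ge2$ of the separated points. Lift them to $z_\alpha=(p_\alpha-f_{\alpha_0},r)$ in the Hilbert space with one extra coordinate. These $m$ vectors are $\rho/2$-separated and have squared norm at most $3r^2$. The line through any two is at distance at least $r$ from the origin. Thus the sine of their angle is at least $(r\rho/2)/(3r^2)=\rho/(6r)$.

A uniformly random hyperplane through the origin of their span separates a given pair with probability equal to the angle divided by $\pi$, hence at least $\rho/(20r)$. By a union bound, some $q=n+\lceil40(r/\rho)\log m\rceil$ hyperplanes strictly separate all pairs and contain none of the vectors. Each linear functional of $z_\alpha$ is a polynomial of degree at most $d$ in $\alpha$. Warren's theorem gives
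$$m\le\big(Cd(r/\rho)\log m\big)^n.$$
For $A\ge e$, the inequality $z\le A\log z$ implies $z\le2A\log A$. Applying this to $z=m^{1/n}$ yields $m\le(Cd\log(ed))^n(r/\rho)^{2n}$. Take $H=\log M+n\log(Cd\log(ed))$. ∎

### 4.1. Proof of Theorem 3.3: lower bounds

Put
$$K=\Big\lfloor\frac{S^{1/(2k)}}{\log S}\Big\rfloor\quad\text{for }\mathcal H^k,\qquad K=\Big\lfloor\frac{(\log S)^s}{\log\log S}\Big\rfloor\quad\text{for }\mathcal G^s .$$
Let $\mathcal K=\{0,1/K,\dots,(K-1)/K\}^n$ and $m=K^n$. Then $\log m\sim\Lambda_S$.

Divide the real line into $4m$ intervals of equal standard normal probability. Use them to define independent uniform variables $\omega(u)\in\{1,\dots,K\}^n$ and $\psi(u)\in\{0,\pi/2,\pi,3\pi/2\}$. Set
$$e_\alpha(u)=\sqrt2\cos\big(2\pi\,\omega(u)\cdot\alpha+\psi(u)\big).$$
Averaging over $\psi$ gives $\mathbb Ee_\alpha=0$ and $\mathbb Ee_\alpha e_{\alpha'}=\mathbb E\cos(2\pi\omega\cdot(\alpha-\alpha'))$. So every $e_\alpha$ has unit second moment, and $\{e_\alpha:\alpha\in\mathcal K\}$ is orthonormal.

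We use the two models
$$f(\alpha,x)=\epsilon\,e_\alpha(u),\tag{4.1}$$
$$f(\alpha,x)=\epsilon\big\{\sin(\pi\alpha_1)\cos(\pi\alpha_1)+\sin^2(\pi\alpha_1)\,e_\alpha(u)\big\},\tag{4.2}$$
with $\epsilon=O(\sqrt{\log S/S})$. Their derivatives of order $j$ are bounded by $2\epsilon(4\pi K)^j$, so both belong to $\mathfrak F$ for large $S$. Indeed, for $\mathcal H^k$ we have $\epsilon K^k\to0$. For $\mathcal G^s$ we have
$$(4\pi K/L)^j/(j!)^s\le\exp\{s(4\pi K/L)^{1/s}\}=S^{o(1)}$$
uniformly in $j$. Fix $\theta\in(0,1)$.

**Arbitrary estimators and parameter estimators.** Use (4.1) with $S\epsilon^2=2(1-\theta)\sigma^2\log m$, and draw $\alpha^*$ uniformly from $\mathcal K$. Fix a test time $t$. Reveal also the input–output pairs that generate the initial training regressors and the output coordinates of $x_t'$. The learner then has $S'=S+(N+1)p$ pairs, i.i.d. given $\alpha^*$, and $u_t'$ is independent of them.

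Let $P_\alpha$ be the law of these pairs, and let $P_\circ$ be their law when $f=0$. Under $P_\alpha$,
$$\log\frac{dP_\alpha}{dP_\circ}=\sum_i\Big(\frac{\epsilon^2e_\alpha(u_i)^2}{2\sigma^2}+\frac{\epsilon e_\alpha(u_i)v_{i+1}}{\sigma^2}\Big)$$
has mean $(1-\theta)(S'/S)\log m$ and variance $O(\log m)$. For any disjoint decision regions $A_\alpha$, Chebyshev's inequality gives
$$\frac1m\sum_\alpha P_\alpha(A_\alpha)\le\max_\alpha P_\alpha\Big(\frac{dP_\alpha}{dP_\circ}>m^{1-\theta/2}\Big)+m^{-\theta/2}\le\frac{C}{\theta^2\log m}+m^{-\theta/2}\tag{4.3}$$
for large $S$, with $C$ independent of $\theta$. The posterior distribution $w$ on $\mathcal K$ therefore satisfies $\mathbb E\sum_\alpha w_\alpha^2\le\mathbb E\max_\alpha w_\alpha\to0$.

By orthonormality, the Bayes risk of unrestricted estimation is $\epsilon^2(1-\mathbb E\sum w_\alpha^2)\sim\epsilon^2$. For any $\hat\alpha\in\mathcal M$, the function $e_{\hat\alpha}$ has unit second moment. Its inner product with $\sum w_\alpha e_\alpha$ is thus at most $(\sum w_\alpha^2)^{1/2}$, and its Bayes risk is at least $(2-o(1))\epsilon^2$. Letting $\theta\downarrow0$ gives the lower bounds for $R^{\rm all}$ and $R^{\rm par}$.

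**Least squares.** Use (4.2) with $\alpha^*=0$, so that $y_{t+1}=v_{t+1}$. Set
$$z=\sigma\sqrt{2\log m},\qquad r=\epsilon\sqrt S=2(1-\theta)z,\qquad B(\alpha)=\sin^2(\pi\alpha_1).$$
The model is designed so that $\|f_\alpha\|^2=r^2B(\alpha)$. The fit to the noise and the squared norm then carry the same factor $B(\alpha)$, which prevents least squares from settling on an intermediate amplitude.

Least squares maximizes $\Phi(\alpha)=2\langle v,f_\alpha\rangle-[f_\alpha]^2$. Let $Z(\alpha)=S^{-1/2}\langle v,e_\alpha\rangle$. By Lemma 4.2 with arbitrarily small tolerance, and since $S^{-1/2}\sum v_{t+1}=O_P(1)$,
$$\Phi(\alpha)=rB(\alpha)\big(2Z(\alpha)-r\big)+o_P(z^2)\quad\text{uniformly in }\alpha.\tag{4.4}$$

Given the inputs, $Z$ is a centered Gaussian field. Refine $\mathcal K$ by the factor $q=\lceil\log m\rceil$ in each coordinate. The refined grid has $m^{1+o(1)}$ points. By Hoeffding's inequality, the conditional covariances on it equal $\sigma^2\mathbb Ee_\alpha e_{\alpha'}+o_P(1)$ uniformly. A union bound shows that the maximum of $|Z|$ on this grid is at most $(1+o_P(1))z$.

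Bernstein's inequality for trigonometric polynomials [2] gives $\sup|\partial_iZ|\le2\pi K\sup|Z|$. The grid maximum is therefore at least $(1-2\pi n/q)\sup|Z|$, and
$$\sup_\alpha Z(\alpha)\le(1+o_P(1))z.\tag{4.5}$$
On $\mathcal K$, the increments of $Z$ have conditional variance $2\sigma^2+o_P(1)$ uniformly. Sudakov–Fernique comparison with independent normal variables, followed by Gaussian concentration, gives
$$\max_{\alpha\in\mathcal K'}Z(\alpha)\ge(1-o_P(1))z\tag{4.6}$$
for any deterministic $\mathcal K'\subset\mathcal K$ with $\log|\mathcal K'|\sim\log m$.

Take $\mathcal K'=\{\alpha\in\mathcal K:B(\alpha)\ge1-\theta\}$, which has at least $cm$ points. Since $2z-r=2\theta z$, (4.4)–(4.6) yield
$$2\theta rz(1-\theta)-o_P(z^2)\le\Phi(\hat\alpha_{\rm LS})\le2\theta rzB(\hat\alpha_{\rm LS})+o_P(z^2).$$
Thus $B(\hat\alpha_{\rm LS})\ge1-\theta-o_P(1)$, and
$$S\mathcal E(f_{\hat\alpha_{\rm LS}})=r^2\,\mathbb EB(\hat\alpha_{\rm LS})\ge\big(8(1-\theta)^3-o(1)\big)\sigma^2\Lambda_S.$$
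Let $\theta\downarrow0$. ∎

### 4.2. Proof of Theorem 3.3: upper bounds

The bound on $R^{\rm LS}$ is Lemma 3.1. We now construct estimators for the other two bounds.

Fix $\theta\in(0,1/8)$ and put $\lambda=(1-\theta)^2/(2\sigma^2)$. Let $J$ be a large integer, chosen in Step 3 independently of $S$. Select intervals $I_0,I',I''$ of length $\delta'S=\lfloor\theta S\rfloor$ and intervals $I_1,\dots,I_J$ of length $\delta S=\lfloor(1-4\theta)S/J\rfloor$, separated by gaps of length $\lceil\log^2S\rceil$.

By geometric mixing, the joint law of the data on these intervals is within $o(1/S)$ in total variation of the product of its marginals. Our estimators are bounded by $L$, so we may analyze them under the product law. Stationarity gives $\|g\|_I^2=(|I|/S)\|g\|^2$ for time-invariant $g$.

Let $\mathcal M_S$ be the grid of mesh $1/S$ in $\mathcal M$. Divide $\mathcal M$ into a fixed number of cubes, called *cells*, on each of which $\|f_\alpha-f_{\alpha'}\|_\infty\le a$, where $a^2=\theta^2/(192\lambda b)$. For a distribution $q$ on $\mathcal M_S$, write $f_q=\mathbb E_qf_\alpha$ and $h_q=\mathbb E_qh_\alpha$.

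**Step 1: a localized prior.** Compute the least-squares estimate $\tilde\alpha$ on $I_0$. Lemmas 3.1 and 4.2 give $\mathbb E[h_{\tilde\alpha}]_{I_0}^2\le C\Lambda_S$. In each cell $Q$, choose a maximal $1$-separated subset of $Q\cap\mathcal M_S$ for the distance $[f_\alpha-f_{\alpha'}]_{I_0}$. Give it the prior
$$w_0^Q(\alpha)\propto\big(1+[f_\alpha-f_{\tilde\alpha}]_{I_0}\big)^{-2n-1}.$$
Summing Lemma 4.3 over dyadic shells bounds the normalizing sum by $Ce^H$.

Fix a cell containing $\alpha^*$ and omit its superscript. Its separated set contains a point $\alpha^\circ$ with $[h_{\alpha^\circ}]_{I_0}\le2$. By Lemma 4.2 and Jensen's inequality,
$$\mathbb E\|h_{\alpha^\circ}\|^2\le C,\qquad\mathbb E\log\frac1{w_0(\alpha^\circ)}\le H+C\log\Lambda_S=(1+o(1))\Lambda_S.\tag{4.7}$$

**Step 2: one posterior is close to a good mixture.** In every cell, define
$$w_j^Q(\alpha)\propto w_{j-1}^Q(\alpha)\exp\Big\{-\lambda\sum_{t\in I_j}\big(y_{t+1}-f(\alpha,x_t)\big)^2\Big\},\qquad j=1,\dots,J.$$
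In the true cell, put $\ell_j(\alpha)=[h_\alpha]_{I_j}^2-2\langle v,h_\alpha\rangle_{I_j}$ and $V_j=-\log\mathbb E_{w_{j-1}}e^{-\lambda\ell_j}$. Telescoping and (4.7) give
$$\sum_j\mathbb EV_j\le\mathbb E\log\frac1{w_0(\alpha^\circ)}+\lambda\sum_j\mathbb E\ell_j(\alpha^\circ)\le(1+o(1))\Lambda_S.\tag{4.8}$$

Condition on the data in $I_0,\dots,I_{j-1}$. Let $q_j$ minimize the convex function
$$F_j(q)=D(q\|w_{j-1})+\lambda\delta\Big\{(1-\theta)^2\|h_q\|^2+\frac\theta2\,\mathbb E_q\|h_\alpha\|^2\Big\}.$$
We claim that the conditional mean of $V_j$ is at least $F_j(q_j)-\log5$.

Set $g=(1-\theta)h_{q_j}$, and write $-\lambda\ell_j(\alpha)=2\lambda\langle v,g\rangle_{I_j}+X_\alpha+Y_\alpha$, where
$$X_\alpha=2\lambda\langle v,h_\alpha-g\rangle_{I_j}-\lambda(1-\theta)[h_\alpha-g]_{I_j}^2,$$
$$Y_\alpha=\lambda(1-\theta)[h_\alpha-g]_{I_j}^2-\lambda[h_\alpha]_{I_j}^2.$$
Lemma 4.1(b) and the choice of $\lambda$ give $\mathbb Ee^{X_\alpha/(1-\theta)}\le1$.

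The summands of $Y_\alpha$ equal $-\lambda\{\theta h_\alpha^2+(1-\theta)(2h_\alpha g-g^2)\}$. Their absolute values are at most $\lambda(h_\alpha^2+2g^2)\le3\lambda a^2$. Our choice of $a$ permits Lemma 4.1(a) with tolerance $\theta/4$ and $\gamma=1/\theta$. Hölder's inequality then gives
$$\mathbb Ee^{X_\alpha+Y_\alpha}\le5e^{-\lambda\delta U(\alpha)},\qquad U(\alpha)=\frac\theta2\|h_\alpha\|^2+2(1-\theta)(h_\alpha,g)-\|g\|^2.$$
Since $\langle v,g\rangle_{I_j}$ has mean zero, Jensen's inequality and the variational formula imply
$$\mathbb EV_j\ge-\log5+\min_q\big\{D(q\|w_{j-1})+\lambda\delta\,\mathbb E_qU\big\}.$$
The function in braces is convex and equals $F_j(q)-\lambda\delta(1-\theta)^2\|h_q-h_{q_j}\|^2$. At $q_j$ it has the same value and directional derivatives as $F_j$. Its minimum is therefore $F_j(q_j)$, which proves the claim.

Removing the conditioning and using (4.8), we find a deterministic index $j^*$ with
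$$\mathbb EF_{j^*}(q_{j^*})\le(1+o(1))\Lambda_S/J.\tag{4.9}$$

**Step 3: selecting the mixture.** Let $\bar w$ be the average of all the $w_{j-1}^Q$, over all cells and $1\le j\le J$. Define
$$G(q)=(1-\theta)^2\|h_q\|^2+\frac\theta2\,\mathbb E_q\|h_\alpha\|^2+\frac{D(q\|\bar w)}{\lambda\delta}.$$
Replacing $w_{j^*-1}$ by $\bar w$ increases the divergence by at most a constant. Thus (4.9) gives
$$\mathbb EG(q_{j^*})\le\frac{(1+o(1))\Lambda_S}{\lambda(1-4\theta)}.\tag{4.10}$$

Obtain $\hat G$ from $G$ by replacing each squared norm $\|h\|^2$ with $([h]_{I'}^2-2\langle v,h\rangle_{I'})/\delta'$. Up to a term independent of $q$, $\hat G$ can be computed from the squared residuals on $I'$. Let $\hat q$ minimize it, and set $\hat f=f_{\hat q}$. By independence,
$$\mathbb E\hat G(\hat q)\le\mathbb E\hat G(q_{j^*})=\mathbb EG(q_{j^*}).\tag{4.11}$$

We have $G(q)-\hat G(q)=\mathbb E_{q\otimes q}\Delta$, where
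$$\Delta(\alpha,\alpha')=(1-\theta)^2\,\Xi(h_\alpha,h_{\alpha'})+\frac\theta2\,\Xi(h_\alpha,h_\alpha),$$
$$\Xi(h,h')=(h,h')-\frac1{\delta'}\sum_{t\in I'}h(x_t)h'(x_t)+\frac2{\delta'}\langle v,h\rangle_{I'}.$$
The noise part of $\Delta$ is a bounded multiple of $\langle v,h_\alpha\rangle_{I'}$. The other part is obtained by centering a sum of bounded terms whose absolute means add up to at most $\|h_\alpha\|^2+\|h_{\alpha'}\|^2$.

Apply the Cauchy–Schwarz inequality, Lemma 4.1(a) with tolerance $\theta/8$, and Lemma 4.1(c). This gives a constant $\gamma>0$, independent of $J$, such that
$$\mathbb Ee^{\gamma\tilde\Delta(\alpha,\alpha')}\le4,\qquad\tilde\Delta=\Delta-\frac\theta4\big(\|h_\alpha\|^2+\|h_{\alpha'}\|^2\big).$$
By the variational formula,
$$G(\hat q)-\hat G(\hat q)\le\frac\theta2\,\mathbb E_{\hat q}\|h_\alpha\|^2+\frac2\gamma D(\hat q\|\bar w)+\frac1\gamma\log\mathbb E_{\bar w\otimes\bar w}e^{\gamma\tilde\Delta}.$$
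Choose $J\ge2\lambda/\gamma$, so that $1/(\lambda\delta)\ge2/\gamma$. The first two terms on the right are absorbed by $G(\hat q)$, leaving
$$(1-\theta)^2\|h_{\hat q}\|^2\le\hat G(\hat q)+\gamma^{-1}\log\mathbb E_{\bar w\otimes\bar w}e^{\gamma\tilde\Delta}.$$
Take expectations, recalling that $\bar w$ is independent of the data on $I'$. By (4.10) and (4.11),
$$\mathbb E\|\hat f-f_{\alpha^*}\|^2\le\frac{(2+o(1))\sigma^2\Lambda_S}{(1-\theta)^4(1-4\theta)}.\tag{4.12}$$
All bounds are uniform in $f$ and $\alpha^*$. Letting $\theta\downarrow0$ proves the assertion for $R^{\rm all}$.

**Step 4: returning a parameter.** Consider the zero-sum game on $\mathcal M_S\times\mathcal M_S$ in which the player choosing $\alpha$ pays
$$[f_\alpha-f_{\alpha'}]_{I''}^2-2[\hat f-f_{\alpha'}]_{I''}^2.$$
Against any distribution of $\alpha'$, draw $\alpha$ independently from the same distribution. The first term then has mean equal to twice the variance of $f_{\alpha'}$, so the expected payment is nonpositive. By the minimax theorem, some distribution $\nu$ satisfies
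$$\mathbb E_\nu[f_\alpha-f_{\alpha'}]_{I''}^2\le2[\hat f-f_{\alpha'}]_{I''}^2\qquad\text{for all }\alpha'\in\mathcal M_S.$$
Draw $\hat\alpha$ from $\nu$. Take $\alpha'$ nearest to $\alpha^*$, so that $\|h_{\alpha'}\|\le C/\sqrt S$. Since $\hat f$ is independent of the data on $I''$, Lemma 4.2 gives
$$(1-\theta)\,\mathbb E\|f_{\hat\alpha}-f_{\alpha'}\|^2\le2\,\mathbb E\|\hat f-f_{\alpha'}\|^2+C.$$
Together with (4.12), this proves the assertion for $R^{\rm par}$. ∎

### 4.3. Proof of Theorem 3.5

Consider $m$ online predictors whose errors $h_{t,i}$, measured from $f(\alpha^*,x_t)$, satisfy $|h_{t,i}|\le a$. Combine them by exponential weights $w$, with squared loss, a uniform prior and rate $\lambda=1/(2\sigma^2+16a^2)$.

At a given time, let $\bar h=\mathbb E_wh$ and $\xi=h-\bar h$. Jensen's inequality gives
$$\mathbb E\big[-\log\mathbb E_we^{-\lambda(h^2-2vh)}\,\big|\,\text{past}\big]\ge\lambda\bar h^2-\log\mathbb E_we^X,$$
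where $X=-2\lambda\bar h\xi-16\lambda^2a^2\xi^2$. We have $|X|\le4\lambda a|\xi|\le1/2$, and hence $\mathbb E_we^X\le1+\mathbb E_wX+\mathbb E_wX^2\le1$. Telescoping yields
$$\sum_t\mathbb E\bar h_t^2\le\min_i\sum_t\mathbb Eh_{t,i}^2+(2\sigma^2+16a^2)\log m.\tag{4.13}$$

Now divide $\mathcal M$ into cells on which $f_\alpha$ oscillates by at most a small fixed $a$. In each cell, run this algorithm on a grid of mesh $T^{-1/2}$. In the true cell, (4.13) bounds the cumulative error by $(\sigma^2+8a^2)n\log T+C$. Combine the predictors of all cells by the same algorithm, with $2L$ in place of $a$. This adds only a constant. Letting $a\downarrow0$ proves the upper bound.

For the lower bound, take $f(\alpha,x)=\kappa\,\zeta(u)\cdot\alpha$, where $\zeta(u)$ is uniform on $\{-1,1\}^n$ and $\kappa>0$ is small enough that $f\in\mathfrak F$. Give $\alpha^*$ the density $\prod_i2\sin^2(\pi\alpha_i)$. Let $\bar\alpha_t$ be its posterior mean given the $t+p$ input–output pairs that determine the past.

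Since $u_t$ is independent of these pairs, the Bayes excess error at time $t$ is at least $\kappa^2\mathbb E|\alpha^*-\bar\alpha_t|^2$. The van Trees inequality [9] bounds the Bayes risk for each coordinate below by the reciprocal of the sum of the data and prior Fisher informations. The excess error is therefore at least
$$\frac{\kappa^2n}{(t+p)\kappa^2/\sigma^2+4\pi^2}.$$
Summing over $t$ gives $(1+o(1))\sigma^2n\log T$. The ratios follow from Theorem 3.3. ∎

## 5. Concluding Remarks

The logarithm in the Generalization Lemma of [10] cannot be removed by any estimator under any finite amount of smoothness. Its coefficient is inversely proportional to the smoothness, and analyticity reduces it to an iterated logarithm. Least squares has the optimal order in each case, with four times the optimal constant.

These results concern fixed dimension and bounded dependency matrices. The constants $2$ and $4$ are attained for the stationary systems (2.1), by estimators for which we make no claim of computational efficiency. The analytic lower bound is uniform over a class of models and does not assert that any one analytic model exhibits the iterated logarithm.

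## Appendix A. Proof of Generalization Lemma 3.1

The error is at most $4L^2$, so we may assume that $S$ is large. Fix $\theta\in(0,1/30)$, take $W$ from Lemma 4.2 and $H$ from Lemma 4.3, and set
$$r_0^2=\max\Big\{\frac{8\sigma^2H}{1-30\theta},\ \frac{S\varepsilon^*}\theta,\ 1\Big\}.$$
Assumption 2.4 gives
$$2\langle v,h_{\hat\alpha}\rangle\ge[h_{\hat\alpha}]^2-S\varepsilon^*.\tag{A.1}$$
For $r\in\{r_0,2r_0,4r_0,\dots\}$, consider the shell $\mathcal S_r=\{\alpha:r\le\|h_\alpha\|<2r\}$ with the metric
$$\operatorname{dist}(\alpha,\alpha')=\max\big\{\|h_\alpha-h_{\alpha'}\|/r,\ |\alpha-\alpha'|\big\}.$$

**Nets.** For $j\ge0$, let $\mathcal N_j$ be a maximal subset of $\mathcal S_r$ with pairwise distances exceeding $2^{-j}$. Let $\pi_j\alpha$ be a point of $\mathcal N_j$ nearest to $\alpha$. We claim that
$$\log|\mathcal N_j|\le H+C2^{j/2}.\tag{A.2}$$
If $2^j\le\log^2S$, divide $\mathcal M$ into at most $(C2^j)^n$ cubes of diameter at most $2^{-j}$, and apply Lemma 4.3 in each with radius $2r$ and $\rho=2^{-j}r$. If $2^j>\log^2S$, use $\operatorname{dist}(\alpha,\alpha')\le C\sqrt S|\alpha-\alpha'|$ to get $\log|\mathcal N_j|\le n\log(C\sqrt S2^j)\le C2^{j/2}$.

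**Chaining.** Each link $g=h_{\pi_{j+1}\alpha}-h_{\pi_j\alpha}$ satisfies $\|g\|\le2^{1-j}r$ and $\|g\|_\infty\le C2^{-j}$. Lemma 4.1(c) with $\gamma=c2^j$ gives
$$P\big(\langle v,g\rangle>C2^{-j}(r^2+u)\big)\le3e^{-u}.$$
Take $u=\log(|\mathcal N_j||\mathcal N_{j+1}|)+r^2+j$ and a union bound over all links and levels. Use (A.2), $H\le r^2/(8\sigma^2)$, $r\ge1$ and continuity in $\alpha$. Outside an event of probability $6e^{-r^2}$,
$$\langle v,h_\alpha-h_{\pi_l\alpha}\rangle\le C2^{-l/2}r^2\le\theta r^2\qquad\text{for all }\alpha\in\mathcal S_r.\tag{A.3}$$
Here $l$ is a sufficiently large fixed integer, chosen also so that $2^{-l}\le\theta$.

**Excluding a shell.** Suppose that $\hat\alpha\in\mathcal S_r$, $W\le\theta r^2$ and (A.3) holds. Put $h=h_{\pi_l\hat\alpha}$. Then $\big|\|h\|^2-\|h_{\hat\alpha}\|^2\big|\le4\theta r^2$, and Lemma 4.2 gives
$$[h_{\hat\alpha}]^2\ge\|h\|^2-9\theta r^2,\qquad[h]^2\le\|h\|^2+5\theta r^2.$$
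By (A.1) and (A.3), $2\langle v,h\rangle\ge\|h\|^2-12\theta r^2$. Hence
$$4\langle v,h\rangle-[h]^2\ge(1-29\theta)r^2.$$
By Lemma 4.1(b) with $\gamma=1/(2\sigma^2)$, the probability that some point of $\mathcal N_l$ satisfies this inequality is at most
$$Ce^{H-(1-29\theta)r^2/(8\sigma^2)}\le Ce^{-\theta r^2/(8\sigma^2)}.$$
If instead $\hat\alpha\in\mathcal S_r$ and $W>\theta r^2$, then $\|h_{\hat\alpha}\|^2\le4W/\theta$. Summing over the shells gives
$$\mathbb E\|h_{\hat\alpha}\|^2\le r_0^2+\frac{4\mathbb EW}\theta+\sum_r4r^2\big(6e^{-r^2}+Ce^{-\theta r^2/(8\sigma^2)}\big)\le r_0^2+C.\tag{A.4}$$

**Distribution shift.** We use the change of measure from [10]. Let $\|h\|_{\rm new}^2$ be the mean of $[h]^2$ under $(P_T')^{\otimes N}$. For each fixed $\alpha$, apply Lemma 4.1(a) to $h_\alpha^2$ under that law. The variational formula gives
$$(1-\theta)\|h_\alpha\|_{\rm new}^2\le\|h_\alpha\|^2+C\big(1+ND(P_T\|P_T')\big).$$
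This inequality is deterministic, so it also holds at $\hat\alpha$. Combine it with (A.4), divide by $S$, and take $\theta$ small in terms of $\eta$. ∎

## Appendix B. Proof of Corollary 3.4

Choose disjoint cubes $Q_j\subset[1/2,1]^n$ of side $c/j^2$. Let $\chi_j$ be a smooth cutoff supported in $Q_j$, equal to one on the concentric cube of half the side, with derivatives of order $i\le k$ bounded by $Cj^{2i}$.

Put $S_j=\lceil e^{\sqrt j}\rceil$. Let $K_j,\mathcal K_j,e_\alpha^{(j)}$ be the objects of Section 4.1 at sample size $S_j$. Let $\mathcal K_j'$ consist of the points of $\mathcal K_j$ where $\chi_j=1$, and put $m_j=|\mathcal K_j'|$. Since $m_j\ge(cK_j/j^2)^n$ for large $j$, we have $\log m_j\sim\Lambda_{S_j}$. Define
$$\theta_j=(\log m_j)^{-1/4},\qquad S_j\epsilon_j^2=2(1-\theta_j)\sigma^2\log m_j,$$
$$f(\alpha,x)=\sum_{j\ge j_0}\epsilon_j\chi_j(\alpha)e_\alpha^{(j)}(u).$$
The terms have disjoint supports, and their $C^k$ norms are $O(\epsilon_jK_j^k)\to0$. Thus $f(\cdot,x)\in\mathcal H^k$ for all $x$ when $j_0$ is large. Given $S$, choose $j$ with $S_{j-1}<S\le S_j$, so that $S/S_j\to1$.

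(i) Draw $\alpha^*$ uniformly from $\mathcal K_j'$. On this set the model coincides with (4.1). Since $S\le S_j$, the bound (4.3) applies with $m_j$ and $\theta_j$, and it tends to zero. The Bayes risk is therefore at least $(1-o(1))\epsilon_j^2\sim2\sigma^2\Lambda_S/S$. Theorem 3.3 gives the matching upper bound.

(ii) At $\alpha^*=0$ the true function vanishes. Put $z^2=2\sigma^2\log m_j$, so that $\epsilon_j\sqrt S\sim z$. With $\Phi$ as in Section 4.1, (4.6) and Lemma 4.2 give $\Phi(\hat\alpha_{\rm LS})\ge(1-o_P(1))z^2$. Also $\Phi(\hat\alpha_{\rm LS})\ge\Phi(0)=0$. Hence $\mathbb E\langle v,f_{\hat\alpha_{\rm LS}}\rangle\ge c\log S$ for large $S$.

On the other hand, Lemma 4.1(b) gives, for every $\gamma>0$,
$$\mathbb E\max_{\alpha\in\mathcal M_S}\big\{\gamma\langle v,f_\alpha\rangle-\gamma^2\sigma^2[f_\alpha]^2/2\big\}\le n\log(S+1).$$
Rounding $\hat\alpha_{\rm LS}$ to $\mathcal M_S$ changes $\langle v,f_\alpha\rangle$ and $[f_\alpha]^2$ by quantities of bounded mean. Therefore
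$$c\log S\le\frac{n\log(S+1)}\gamma+\frac{\gamma\sigma^2}2\,\mathbb E[f_{\hat\alpha_{\rm LS}}]^2+C(1+\gamma).$$
A sufficiently large fixed $\gamma$ gives $\mathbb E[f_{\hat\alpha_{\rm LS}}]^2\ge c'\log S$. Lemma 4.2 transfers this bound to $\mathbb E\|f_{\hat\alpha_{\rm LS}}\|^2=S\mathcal E(f_{\hat\alpha_{\rm LS}})$. ∎
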